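# How Favorable Can a Design Be? A Capacity Formula for Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Tewari and Zhu (2023) observed that correlation among the spurious features can make a design more favorable to best subset selection (BSS) than the orthogonal design. We determine how large this advantage can be. Let $b_1\le b_2$ be the two smallest values of $n\beta_j^2/\sigma^2$ on the support, and require the spurious projections to be $\delta$-separated. Under a condition on the signals that is itself necessary, the logarithm of the largest number of spurious features that BSS can reject, over all such designs, is of order
$$b_2\log\Big(1+\frac{b_1}{\delta^2b_2}\Big).$$
For orthogonal true features and high correlation we also find the leading constant, and the result takes the form of Shannon's capacity formula. With one signal, correlation can reduce the required signal strength by a factor $\delta^2$. With two or more equal signals, the best possible factor is only $1/\log(1/\delta)$, and the equicorrelated block design gains nothing to first order. For sparsity up to a constant times $b_2$, the optimal order is attained by designs whose sparse eigenvalues are at least $\delta^2$.

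## 1 Introduction

Consider the sparse linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).\tag{1}$$
The design $X\in\mathbb R^{n\times p}$ is fixed and has columns of norm $\sqrt n$. The vector $\beta$ has support $S$ of known size $s$, and the other $m=p-s\ge1$ features are called spurious. Best subset selection (BSS) estimates $S$ by the model of size $s$ with the smallest residual sum of squares.

Much of the theory of BSS asks how much dependence among the features can hurt. Wainwright (2009) and Shen et al. (2013) gave recovery conditions in terms of the separation between true and false models. Guo, Zhu and Fan (2020) showed that an identifiability margin of order $\sigma^2(\log p)/n$ suffices for every design. Gao and Aragam (2025) studied the optimal sample size over classes of dependent designs, and Zhang, Liu and Yang (2026) extended separation conditions to general collections of models.

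Dependence can also help. Roy, Tewari and Zhu (2023) multiplied the factor $\log p$ in the margin condition by geometric complexities of the design, one of which measures the spread of the *spurious projections*. For $s=1$, they deduced that a block of equicorrelated spurious features is easier for BSS than an orthogonal design. Their simulations suggest a similar effect for $s>1$. This raises an extremal question:

> Among all designs whose spurious projections are $\delta$-separated, which is the most favorable to BSS, and how much does it gain?

Some separation must be imposed, since otherwise all spurious features could be copies of one another.

The available lower bounds leave a wide gap. The necessary conditions of Guo et al. (2020, Theorem 2.2) and Roy et al. (2023, Theorem 2) compare $S$ with models that differ from it in one feature. When the spurious features are orthogonal to the true ones, the separation form of the latter condition gives $n\max_j\beta_j^2\gtrsim\sigma^2\delta^2\log p$. For $s\ge2$ and equal magnitudes, we show that the optimal factor is $1/\log(1/\delta)$ in place of $\delta^2$. The obstruction comes from models that differ from $S$ in two features.

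Extremal designs have been studied for Lasso sign recovery (Stallrich et al., 2023) and for post-selection inference (Berk et al., 2013; Bachoc et al., 2018). The benefit of equicorrelation in the sequence model was studied by Kotekal and Gao (2023). Channel capacity also appears in minimax bounds for support recovery (Wainwright, 2009; Jin, Kim and Rao, 2011), where the $n$ observations are the channel uses. Our problem concerns a fixed support, and the number of channel uses turns out to be a signal strength. We are not aware of earlier work on the most favorable design for BSS.

Section 2 sets up BSS. Section 3 introduces the separation and two Gaussian widths. Section 4 gives the sufficient condition, examples, the necessary condition and the sharp constant. Proofs are in the supplementary sections.

**Notation.** The symbols $c,C$ denote positive universal constants, and $\lesssim,\asymp$ hide such constants. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The vector $g$ is standard Gaussian, $\Phi$ is the normal distribution function, and $w(T)=\mathbb E\sup_{t\in T}\langle t,g\rangle$ is the Gaussian width. A set is $\delta$-separated if its pairwise distances are at least $\delta$.

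**Brief summary of main contributions.** Label the features so that $S=\{1,\dots,s\}$ and the strengths $b_k=n\beta_k^2/\sigma^2$ satisfy $b_1\le\dots\le b_s$. Unless stated otherwise, $s\ge2$. Define
$$\Psi(\delta)=b_2\log(1+A),\qquad A=\frac{b_1}{\delta^2b_2}.\tag{2}$$

1. *Capacity.* Let $\delta^2\le1/2$ and $n\gtrsim s\log p$. Up to universal constants, BSS succeeds on some $\delta$-separated design if and only if $\log m\lesssim\Psi(\delta)$ and $b_k\gtrsim\log(ek)$ for all $k$ (Theorems 1 and 2). The necessary condition allows arbitrary dependence among all the features.
2. *Well-conditioned optimal designs.* If $s\le cb_2$, the same answer holds when separation is strengthened to a lower bound $\delta^2$ on the sparse eigenvalues (Theorem 1(b)).
3. *Sharp constant.* For orthogonal true features and $A\to\infty$, the largest value of $\log m$ is asymptotic to $\frac12(b_1+b_2)\log A$ (Theorem 3).

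## 2 Best subset selection

We divide the columns by $\sqrt n$ and the response by $\sigma$. Model (1) becomes
$$y=\mu+\varepsilon,\qquad \mu=\sum_{i\in S}\theta_ix_i,\qquad \|x_j\|=1,\qquad\theta_i^2=b_i,\qquad \varepsilon\sim N(0,I_n).$$
For a set $D$ of features, let $V_D$ be their span, $P_D$ the orthogonal projection onto $V_D$, and $R_D=\|(I-P_D)y\|^2$. The event of exact recovery is
$$\mathcal E=\{R_S<R_D\text{ for all }D\ne S\text{ with }|D|=s\}.$$
We call BSS *reliable* if $\mathbb P(\mathcal E)\ge0.9$.

If BSS is reliable, the true features are linearly independent and no spurious feature lies in $V_S$. Otherwise, exchanging one feature would give a model $D$ with $V_D\supseteq V_S$.

For $K\subseteq S$, the signal lost by deleting $K$ is
$$B_K=\|(P_S-P_{S\setminus K})\mu\|^2 .$$
We always have $B_{\{1\}}\le b_1$ and $B_{\{1,2\}}\le4b_2$. If the true features are orthogonal, then $B_{\{1,2\}}=b_1+b_2$.

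## 3 Separation and two widths

### 3.1 Separation of spurious projections

Let $I_0=S\setminus\{1\}$. For $j\notin S$, let $v_j$ be the unit vector along $(I-P_{I_0})x_j$. The spurious projections of Roy et al. (2023) associated with $I_0$ are
$$P_{I_0\cup\{j\}}-P_{I_0}=v_jv_j^\top,\qquad j\notin S.$$
The operator-norm distance between two of them is the sine of the angle between $v_j$ and $v_l$.

Let $\mathcal M(\delta)$ be the largest size of a $\delta$-separated family of these projections. The design is *$\delta$-separated* if $\mathcal M(\delta)=m$. Equivalently, the partial correlation of any two spurious features given $I_0$ is at most $\sqrt{1-\delta^2}$ in absolute value.

Let $\kappa_-$ be the smallest eigenvalue of the Gram matrix of any set of at most $2s$ of the vectors $x_j$. This is the lower constant in the sparse Riesz condition. If $\kappa_-\ge\delta^2$, then the design is $\delta$-separated, because the sine above is at least $\operatorname{dist}(x_j,V_{I_0\cup\{l\}})\ge\delta$.

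### 3.2 Widths of single and double swaps

For $K\subseteq S$, let $\mathcal U_K$ be the set of unit vectors that are linear combinations of at most $|K|$ of the vectors $(I-P_{S\setminus K})x_j$, $j\notin S$.

**Lemma 1.** *If BSS is reliable and $|K|\in\{1,2\}$, then $w(\mathcal U_K)\le\sqrt{B_K}+3$.*

The two cases behave differently. Moving the spurious features toward a common direction shrinks the width of $\mathcal U_{\{1\}}$. However, $\mathcal U_{\{1,2\}}$ contains their normalized differences, which such a contraction leaves unchanged.

### 3.3 Widths and packing numbers

For a finite set $T$, let $\sec T=\{(t-t')/\|t-t'\|:t,t'\in T,\ t\ne t'\}$.

**Lemma 2.** *Let $T$ be finite and $\delta$-separated, with $w(T)\le\omega$ and $w(\sec T)\le W$, where $W\ge1$. Then for every $\eta\in(0,1]$,*
$$\log|T|\le CW^2+\{(1+\eta)^2W^2+2\}\log\Big(1+\frac{7\omega}{\eta\delta W}\Big).$$

Thus $T$ is not much larger than a packing of a ball of dimension $W^2$ and radius $\omega/W$. The role of the secant width as a dimension comes from Gordon (1988). For its relation to doubling dimension and covering numbers, see Indyk and Naor (2007), Lotz (2019) and Iwen, Schmidt and Tavakoli (2021). We need a version that keeps both widths and the leading constant.

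## 4 Theoretical properties of BSS

### 4.1 Sufficient condition

**Theorem 1 (Sufficiency).** *There are universal constants $c,C$ with the following property. Suppose that $0<\delta^2\le1/2$, $n\ge Cs\log p$, and*
$$b_k\ge C\log(ek)\ \text{ for all }k\le s,\qquad \log m\le c\,\Psi(\delta).\tag{3}$$

*(a) There is a $\delta$-separated $n\times p$ design for which $\mathbb P(\mathcal E)\ge1-e^{-c\min(b_1,n)}\ge0.9$.*

*(b) If also $s\le cb_2$, the design can be chosen with $\kappa_-\ge\delta^2$.*

Part (a) essentially uses a spherical code in about $b_2$ dimensions. Such a code may contain many nearly dependent subsets, so one might suspect that its advantage depends on degeneracy. Part (b) shows that it does not.

Adding a small independent component to each feature would restore the eigenvalues. But a sparse combination could then cancel the code and fit the noise with the added components. The following construction prevents this.

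**Proposition 1.** *There is a universal constant $C_1\ge2$ with the following property. For every positive multiple $d$ of $8$ and every $m\ge e^d$, there are unit vectors $z_1,\dots,z_m$ whose full Gram matrix has smallest eigenvalue at least $m^{-C_1/d}$, and such that, with probability at least $1-e^{-d}$,*
$$\|P_{\operatorname{span}\{z_j:\,j\in J\}}\,g\|\le28\sqrt{d|J|}\qquad\text{for all }|J|\le d/2.$$

The maximum of the left side over $|J|=k$ is the Gaussian form of the maximum spurious correlation of Fan, Shao and Zhou (2018). For orthonormal vectors its square is of order $k\log m$. Proposition 1 reduces it to order $k\log m/\log(1/\lambda)$ while keeping every eigenvalue at least $\lambda=m^{-C_1/d}$.

The vectors are stacks of rank-one matrices of doubling size. Reaching each new layer by cancellation multiplies the number of features required by four, which outweighs the growth of the layers.

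### 4.2 Illustrative examples

**Independent block design.** Consider the fixed-design version of the favorable example of Roy et al. (2023). Its Gram matrix is
$$\operatorname{diag}\big(I_s,\ (1-r)I_m+r\mathbf 1\mathbf 1^\top\big),\qquad 0\le r<1,\tag{4}$$
so $\delta^2=1-r^2$. For $s=1$, a strength of order $1+(1-r)\log m$ suffices. A second signal of the same strength removes this advantage.

**Proposition 2.** *Under (4), let $s\ge2$, $b_1=\dots=b_s=b$, $m\to\infty$ and $\log s=o(\log m)$. The correlation $r$ may depend on $m$. Fix $\eta>0$.*

*(a) $\mathbb P(\mathcal E)\to1$ if $b\ge(2+\eta)\log m$, and $\mathbb P(\mathcal E)\to0$ if $b\le(2-\eta)\log m$.*

*(b) If $b\to\infty$ and $b\ge C\{(1-r)\log m+\log(es)\}$, the Lasso with penalty level $\sqrt b/2$ has support $S$ with probability tending to one.*

The first-order threshold of exact BSS is therefore the same as under orthogonality, for every $r$. As $r\to1$, a suitably tuned Lasso needs less signal than BSS by an unbounded factor. Guo et al. (2020, Remark 2.3) gave an example in which the Lasso succeeds and BSS fails because its identifiability margin is zero. Here the margin equals that of the orthogonal design.

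**One weak signal.** If $b_2\ge b_1/\delta^2$, then $\Psi(\delta)\asymp b_1/\delta^2$, and the full gain seen at $s=1$ is available. By (2) and Theorem 2 below, a gain of this order requires $b_2\gtrsim b_1/\delta^2$. For small $\delta$, only one signal can be weak enough to enjoy it.

### 4.3 Necessary condition

**Theorem 2 (Necessity).** *There are universal constants $c,C$ such that, for every design on which BSS is reliable:*

*(a) $b_k\ge c\log(ek)$ for all $k\le s$;*

*(b) $\log\mathcal M(\delta)\le C\,\Psi(\delta)$ for all $\delta\in(0,1]$.*

*In particular, $\log m\le C\,\Psi(\delta)$ if the design is $\delta$-separated.*

Apart from the normalization of the columns, the theorem assumes nothing about the design. Its conclusions match (3). Taking equal strengths in Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $s\ge2$, $b_1=\dots=b_s=b$, $0<\delta^2\le1/2$ and $n\ge Cs\log p$. The infimum of the values of $b$ for which BSS is reliable on some $\delta$-separated design is of order*
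$$\log(es)+\frac{\log m}{\log(1/\delta)}.$$
*If $s\le\log m/\log(1/\delta)$, the same holds over designs with $\kappa_-\ge\delta^2$.*

For example, let $\delta=1/\log m$. The bound $b\gtrsim\delta^2\log m$ is then uninformative, whereas every $\delta$-separated design requires $b\gtrsim\log m/\log\log m$. Recovery with bounded $b$ requires $\delta$ to be polynomially small in $m$.

### 4.4 The sharp constant

Let $m_*(\delta)$ be the largest $m$ for which BSS is reliable on some $\delta$-separated design in $\mathbb R^n$ with orthogonal true features. The spurious features may be correlated with the true ones.

**Theorem 3 (Capacity).** *Suppose that $b_1/\log(es)\to\infty$, $A\to\infty$ and $n\ge s+b_1+b_2$. Then*
$$\log m_*(\delta)=(1+o(1))\,\frac{b_1+b_2}{2}\,\log\Big(1+\frac{b_1}{\delta^2(b_1+b_2)}\Big).$$

The right side is Shannon's (1949) expression $\frac d2\log(1+E/(dN))$ for $d$ uses of a Gaussian channel with total energy $E$ and noise variance $N$. Here $d=b_1+b_2$, $E=b_1$ and $N=\delta^2$.

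## 5 Conclusion

We have determined, up to universal constants, the most that correlation can do for BSS at a given separation of the spurious projections. The weakest signal limits the width of the set of spurious features, and the two weakest signals limit its dimension. The remaining signals enter only through the condition $b_k\gtrsim\log(ek)$.

Two questions remain open. We have not found the leading constant when $A$ stays bounded. Also, when $s\gg b_2$, we do not know whether the bound of Theorem 2 can be attained under the stronger constraint $\kappa_-\ge\delta^2$.

# Supplementary sections

## S1 Proof of main results

The standard facts (F1)–(F7), and Lemmas S1 and S2, are in Section S2.

### S1.1 Proof of Lemma 1

Let $u\in\mathcal U_K$ arise from the set $J$ of spurious features. Complete $(S\setminus K)\cup J$ to a model $D$ of size $s$ with elements of $K$. Then $R_D\le R_{S\setminus K}-\langle u,y\rangle^2$.

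The function $Z(x)=\sup_{u\in\mathcal U_K}\langle u,x\rangle$ is a 1-Lipschitz seminorm. On $\mathcal E$ we have
$$Z(y)\le(R_{S\setminus K}-R_S)^{1/2}\le\sqrt{B_K}+\|(P_S-P_{S\setminus K})\varepsilon\|.$$
The last projection has rank at most two, so the last norm exceeds $3/2$ with probability at most $e^{-9/8}<0.33$. Hence
$$\mathbb P\{Z(\mu+\varepsilon)\le\sqrt{B_K}+3/2\}>1/2.$$
By (F3), the same inequality holds for $Z(\varepsilon)$. Now (F1) gives $\mathbb EZ(\varepsilon)\le\sqrt{B_K}+3$. ∎

### S1.2 Proof of Lemma 2

Assume $|T|\ge2$ and put $\rho=\omega/W$. By (F2), a maximal $\rho$-separated subset of $T$ has at most $e^{CW^2}$ points. It therefore suffices to bound the size of the part $T'$ of $T$ within distance $\rho$ of a point $t_0\in T$.

Let $d=\lceil(1+\eta)^2W^2\rceil+1\le6W^2$, and let $G$ be a standard Gaussian matrix with $d$ rows. Put $\kappa=\min_{u\in\sec T}\|Gu\|$, which is almost surely positive. By (F5),
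$$\mathbb E\kappa\ge\sqrt{d-1}-W\ge\eta W,\qquad \mathbb E\max_{t\in T'}\|G(t-t_0)\|\le\rho\sqrt d+\omega\le3.5\,\omega.$$
Consequently some realization has $\kappa>0$ and $\max_{t\in T'}\|G(t-t_0)\|\le3.5\,\kappa\omega/(\eta W)$. The images of the points of $T'$ are $\kappa\delta$-separated. By (F7),
$$|T'|\le\{1+7\omega/(\eta\delta W)\}^d.\qquad∎$$

### S1.3 Proof of Proposition 1

**Construction.** Put $d_l=2^ld$, and let $L\ge1$ be the least integer with $d_L\ge\log(4m)$. For $0\le l<L$, take vectors $u_{l,j}\in\mathbb R^{d_l}$ from Lemma S1. Set
$$\gamma_l=\tfrac1{27}(4m)^{-16/d_l},\qquad \Lambda_l=12\gamma_l^{-2},\qquad \phi_l(j)=u_{l,j}u_{l,j}^\top.$$
At the last level let $\phi_L(j)=e_je_j^\top$, in the space of diagonal $m\times m$ matrices. Define
$$\alpha_0=1,\qquad\alpha_{l+1}=\alpha_l\Lambda_l^{-11},\qquad\tilde z_j=\bigoplus_{l=0}^L\alpha_l\phi_l(j),$$
with the Frobenius inner product on each level. Let $z_j=\tilde z_j/\|\tilde z_j\|$.

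**Smallest eigenvalue.** All the $\tilde z_j$ have the same squared norm $\sum_l\alpha_l^2\le2$. The last level therefore shows that the Gram matrix of the $z_j$ is at least $(\alpha_L^2/2)I$. Since $\log m\ge d$,
$$\log\frac1{\alpha_L}=11\sum_{l<L}\Big\{\log(12\cdot27^2)+\frac{32\log(4m)}{2^ld}\Big\}\lesssim L+\frac{\log m}d\lesssim\frac{\log m}d.$$
This gives the eigenvalue bound.

**Nuclear norms.** Let $a\in\mathbb R^m$ have at most $k\le d/2$ nonzero entries, and suppose $\|\sum_ja_j\tilde z_j\|=1$. Put $M_l=\sum_ja_j\phi_l(j)$, so that $\|M_l\|_F\le1/\alpha_l$. Define
$$\psi(\tau)=\sum_j\min(1,|a_j|/\tau),\qquad k_l=4^{-l}k,\qquad\tau_l=\frac1{\alpha_l\sqrt{k_l}}.$$
We claim that for $0\le l\le L$,
$$\psi(\tau_l)\le k_l\qquad\text{and}\qquad\|M_l\|_*\le2\tau_lk_l.\tag{S.1}$$

The first inequality implies the second. Indeed, (F6) gives $\operatorname{rk}_{\tau_l}(M_l)\le\psi(\tau_l)\le k_l$. Hence the singular values of $M_l$ below $\tau_l$ sum to at most $\tau_lk_l$. There are at most $k_l$ others, and they sum to at most $\sqrt{k_l}\|M_l\|_F\le\tau_lk_l$.

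The first inequality is immediate for $l=0$. If (S.1) holds at a level $l<L$, then $\tau_{l+1}\ge\Lambda_l^{11}\tau_l$ and Lemma S2 give
$$\psi(\tau_{l+1})\le\frac1{20}\Big\{\psi(\tau_l)+\frac{2\|M_l\|_*}{\tau_l}\Big\}\le\frac{5k_l}{20}=k_{l+1}.$$
This proves the claim.

**Correlation with the noise.** Write $g=\bigoplus_lG_l$. For $l<L$, the matrix $G_l$ is a standard Gaussian $d_l\times d_l$ matrix, and $G_L$ is diagonal. For every $l$,
$$\mathbb P(\|G_l\|_{\rm op}>4\sqrt{d_l})\le e^{-2d_l}.$$
This follows from (F1) and (F5) for $l<L$, and from a union bound for $l=L$. These probabilities sum to at most $e^{-d}$. Outside these events, (S.1) gives, simultaneously for all $k$ and $a$ as above,
$$\Big\langle\sum_ja_j\tilde z_j,g\Big\rangle\le\sum_l\alpha_l\|M_l\|_*\|G_l\|_{\rm op}\le8\sqrt{kd}\sum_{l\ge0}2^{-l/2}\le28\sqrt{kd}.\qquad∎$$

### S1.4 Proof of Theorem 1

We choose a small universal constant $c_0$, then $c$ small in terms of $c_0$, and finally $C$ large. Put $\lambda=2\delta^2\le1$ and $d=8\lfloor c_0b_2/8\rfloor$. Then $c_0b_2/2\le d\le c_0b_2$.

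**Step 1: spurious features in a space of unrestricted dimension.** We construct $m$ vectors
$$\bar x_j=\sqrt{1-\rho^2}\,e_0+\rho z_j,\tag{S.2}$$
where $e_0$ is a unit vector and the $z_j$ are unit vectors orthogonal to it. The squared sines of their pairwise angles will be at least $\lambda$. If $s\le d/2$, their Gram matrix will also be at least $\lambda I$.

Writing $\bar P_J$ for the projection onto $\operatorname{span}\{\bar x_j:j\in J\}$, we will show that with probability at least $1-C'e^{-c'b_1}$,
$$\max_j\langle\bar x_j,g\rangle^2\le\frac{b_1}{100},\qquad\|\bar P_Jg\|^2\le\frac{|J|b_2}{100}\quad(2\le|J|\le s).\tag{S.3}$$
Here $c',C'$ depend only on $c_0$. We work on the event $|\langle e_0,g\rangle|\le\sqrt{b_1}/20$, whose complement has probability at most $e^{-b_1/800}$.

*Case 1: $\log m<d$.* Take the $z_j$ orthonormal and $\rho^2=\lambda$. The Gram matrix is then at least $\lambda I$, which also gives the bound on the sines. By (3), $\log m\le cb_2A=2cb_1/\lambda$. Hence
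$$\mathbb P\Big(\rho\max_j|\langle z_j,g\rangle|>\frac{\sqrt{b_1}}{20}\Big)\le me^{-b_1/(800\lambda)}\le e^{-b_1/1600}.$$
This gives the first bound in (S.3). The second follows by summing
$$\mathbb P(\chi^2_k>kb_2/100)\le2^{k/2}e^{-kb_2/400}$$
over the at most $m^k\le e^{c_0kb_2}$ sets of size $k$, and then over $k$.

*Case 2: $\log m\ge d$.* Take $\rho^2=b_1/(2b_2)=\lambda A/4$, which is at most $1/2$. By (3),
$$\log(1+A)\ge\frac{c_0}{2c}\,\frac{\log m}{d}.$$
For small $c$ this implies $\rho^2\ge2\lambda m^{C_1/d}$.

If $s\le d/2$, take the $z_j$ from Proposition 1. The Gram matrix of (S.2) is then at least $\rho^2m^{-C_1/d}I\succeq\lambda I$.

If $s>d/2$, use (F7) to choose $m^{-1/d}$-separated points $z_j$ on the unit sphere of $\mathbb R^{d+1}$. For $j\ne l$,
$$0\le\langle\bar x_j,\bar x_l\rangle=1-\tfrac12\rho^2\|z_j-z_l\|^2\le1-\lambda,$$
so the squared sines are at least $\lambda$.

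For either choice, with probability at least $1-e^{-d}$, the projection of $g$ onto the span of any $k\le s$ of the $z_j$ has norm at most $28\sqrt{dk}$. For the second choice this is a tail bound for $\chi^2_{d+1}$. Therefore
$$|\langle\bar x_j,g\rangle|\le\frac{\sqrt{b_1}}{20}+28\sqrt{c_0b_1},\qquad\|\bar P_Jg\|^2\le\frac{b_1}{400}+784c_0b_2|J|.$$
These bounds give (S.3) for small $c_0$.

**Step 2: reduction to $n'=n-s$ dimensions.** Let $H$ have $n'$ rows and independent $N(0,1/n')$ entries. By (F1), (F5) and a union bound, with probability at least $1/2$,
$$\tfrac23\|v\|^2\le\|Hv\|^2\le\tfrac43\|v\|^2\tag{S.4}$$
for every $v$ in the span of at most $2s$ of the $\bar x_j$. This uses $n\ge Cs\log p$.

Let $\varepsilon'\sim N(0,I_{n'})$ be independent of $H$. Then $H^\top\varepsilon'=(\|\varepsilon'\|/\sqrt{n'})g$ with $g$ standard Gaussian. Also $\|\varepsilon'\|^2\le4n'$ except with probability $e^{-n'/2}$. On these events, every nonzero $v$ covered by (S.4) satisfies
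$$\frac{\langle Hv,\varepsilon'\rangle^2}{\|Hv\|^2}\le6\,\frac{\langle v,g\rangle^2}{\|v\|^2}.$$

Take the spurious features to be $H\bar x_j/\|H\bar x_j\|$. By Fubini's theorem, we can fix $H$ satisfying (S.4) so that these features and the noise $\varepsilon'$ satisfy (S.3) with the right sides multiplied by six. The exceptional probability is at most $2C'e^{-c'b_1}+2e^{-n'/2}$.

By (S.4), the lower bounds on squared sines and on $2s$-sparse eigenvalues decrease by a factor of at most two. They become $\lambda/2=\delta^2$.

**Step 3: the true features.** Let $x_1,\dots,x_s$ be the first $s$ coordinate vectors, and place the spurious features in the remaining $n'$ coordinates. The design is $\delta$-separated. If $s\le cb_2\le d/2$, it also has $\kappa_-\ge\delta^2$.

For $D=(S\setminus K)\cup J$ with $J$ spurious and $|K|=|J|=k$,
$$R_D-R_S=\sum_{i\in K}y_i^2-\|P_J\varepsilon\|^2.\tag{S.5}$$
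Except with probability $\sum_ie^{-b_i/8}\le e^{-b_1/16}$, we have $y_i^2\ge b_i/4$ for all $i\in S$. The first term in (S.5) is then at least $b_1/4$ for $k=1$, and at least $kb_2/8$ for $k\ge2$. By Step 2, the second term is at most $0.06\,b_1$ and $0.06\,kb_2$, respectively. Thus $\mathcal E$ holds. Adding the exceptional probabilities completes the proof. ∎

### S1.5 Proof of Proposition 2

Both procedures depend on the data only through $X^\top y$, whose law is determined by $\beta$ and the Gram matrix. We may therefore take the true features to be coordinate vectors, and the spurious features to be $\sqrt r\,e_0+\sqrt{1-r}\,e_j$ in further coordinates. Write $g_j=\langle e_j,\varepsilon\rangle$. Identity (S.5) applies.

(a) The span of two spurious features $j,l$ contains $e_j-e_l$, whatever the value of $r<1$. Hence
$$\max_{|J|=2}\|P_J\varepsilon\|^2\ge\tfrac12\Big(\max_{j\notin S}g_j-\min_{j\notin S}g_j\Big)^2=(4+o_P(1))\log m.$$
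Since $y_1^2+y_2^2\le(\sqrt{2b}+O_P(1))^2$, BSS fails with probability tending to one when $b\le(2-\eta)\log m$.

In the other direction, a Chernoff bound gives
$$\mathbb P\{\chi_k^2>(2+\eta/2)k\log m\}\le(C_\eta m^{-1-\eta/8})^k.$$
So, with probability tending to one, $\|P_J\varepsilon\|^2\le(2+\eta/2)|J|\log m$ for all spurious $J$. If $b\ge(2+\eta)\log m$, then $\min_{i\in S}y_i^2=(1+o_P(1))b$, and (S.5) is positive for every competitor.

(b) The objective $\frac12\|y-\sum_j\vartheta_jx_j\|^2+\frac{\sqrt b}2\|\vartheta\|_1$ separates over the two blocks. Its minimizer has support $S$ if $\min_{i\in S}|y_i|>\sqrt b/2$ and $\max_{j\notin S}|\langle x_j,y\rangle|<\sqrt b/2$. The last maximum is at most $|g_0|+\sqrt{1-r}\max_{j\notin S}|g_j|$. Gaussian union bounds show that both inequalities hold with probability tending to one. ∎

### S1.6 Proof of Theorem 2

**Step 1: single swaps.** Fix $i\in S$ and $j\notin S$, and put $D=(S\setminus\{i\})\cup\{j\}$. Let $q_i$ be the unit vector along $(I-P_{S\setminus\{i\}})x_i$. Let $v$ be a unit vector spanning the line of $(I-P_{S\setminus\{i\}})x_j$. Choose its sign so that
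$$v=q_i\cos\varphi+u\sin\varphi,\qquad 0<\varphi\le\pi/2,$$
where $u$ is a unit vector orthogonal to $V_S$. Then
$$R_D-R_S=\langle q_i,y\rangle^2-\langle v,y\rangle^2=\langle q_i-v,y\rangle\langle q_i+v,y\rangle.\tag{S.6}$$

The two factors are independent Gaussian variables. With $a=\langle q_i,\mu\rangle$, the first has standardized mean $a\sin(\varphi/2)$. Their product is therefore positive with probability at most $\Phi(|a|\sin(\varphi/2))$. Since $\Phi(1)<0.9$, reliability implies
$$\operatorname{dist}(\mu,V_D)=|a|\sin\varphi\ge1.\tag{S.7}$$
In particular, $b_i\ge a^2\ge1$.

**Step 2: proof of (a).** Write $\zeta_i=\langle q_i,y\rangle$. Given $P_Sy$, the variable $\langle u,y\rangle$ is standard normal. If $\operatorname{sign}(\zeta_i)\langle u,y\rangle\ge|\zeta_i|$, then $|\langle v,y\rangle|\ge|\zeta_i|$, and $\mathcal E$ fails by (S.6). Applying this to the index that minimizes $|\zeta_i|$ gives
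$$\mathbb P\Big(\min_i|\zeta_i|\le\tfrac12\Big)\le\frac{0.1}{1-\Phi(1/2)}<0.33.\tag{S.8}$$

The hyperplanes $q_i^\perp$ divide $\mathbb R^n$ into cells. Suppose that each cell contains $y$ with probability at most $2/3$. Then some union of cells has probability $\Phi(x)\in[1/3,2/3]$, so that $|x|\le0.431$. By (F4), $y$ is within distance $1/2$ of both this union and its complement with probability at least
$$\Phi(x+1/2)-\Phi(x-1/2)>0.35.$$
Every such $y$ has $\min_i|\zeta_i|\le1/2$, which contradicts (S.8).

Thus one cell has probability greater than $2/3$. It is the cell of $\mu$, because every other cell lies in a half-space of probability less than $1/2$.

The least squares coefficients on $S$ are $\hat\theta_i=\zeta_i/\langle q_i,x_i\rangle$. We have shown that they all have the correct sign with probability greater than $2/3$. The centered Gaussian variables $\xi_i=-\operatorname{sign}(\theta_i)(\hat\theta_i-\theta_i)$ therefore satisfy
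$$\mathbb P\Big(\max_{i\le k}\xi_i<\sqrt{b_k}\Big)>2/3.$$
This first implies that each $\xi_i$, $i\le k$, has standard deviation at most $\sqrt{b_k}/0.43$. Then (F1) gives $\mathbb E\max_{i\le k}\xi_i\lesssim\sqrt{b_k}$.

The inverse covariance matrix of $(\xi_i)_{i\in S}$ is, up to signs, the Gram matrix of the true features. Its diagonal entries equal one, so each $\xi_i$ has conditional variance one given the others. Hence $\operatorname{Var}(\xi_i-\xi_l)\ge1$ for $i\ne l$, and (F2) yields $\log k\lesssim b_k$. Together with $b_k\ge1$, this proves (a).

**Step 3: proof of (b) when $A\le1$.** Fix a $\delta$-separated family of $\mathcal M(\delta)$ spurious projections. The corresponding vectors $v_j\in\mathcal U_{\{1\}}$ are also $\delta$-separated. Lemma 1, (F2) and $b_1\ge1$ give
$$\log\mathcal M(\delta)\lesssim b_1/\delta^2=b_2A\lesssim\Psi(\delta).$$

**Step 4: proof of (b) when $A>1$.** Keep the same family. Put $I_1=S\setminus\{1,2\}$, and let $f$ be the unit vector along $(I-P_{I_1})x_2$. Then
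$$t_j:=\frac{(I-P_{I_1})x_j}{\|(I-P_{I_0})x_j\|}=v_j+h_jf$$
for some $h_j\in\mathbb R$, and $f$ is orthogonal to every $v_j$.

We first bound $h_j$. Take $D=I_1\cup\{1,j\}$, so that $t_j\in V_D$. Modulo $V_D$ we have $\mu\equiv\theta_2x_2\equiv a'f$, where $|a'|\le\sqrt{b_2}$. If $h_j\ne0$, then $a'f\equiv-a'v_j/h_j$. Thus (S.7) gives $|h_j|\le\sqrt{b_2}$.

Split the family into at most $2\sqrt{b_2}+1$ classes, in each of which $h_j$ ranges over an interval of length one. Let $T$ be the set of vectors $t_j$ in one class. It is $\delta$-separated, and $w(T)\le w(\mathcal U_{\{1\}})+1$. Moreover $\sec T\subseteq\mathcal U_{\{1,2\}}$.

Lemmas 1 and 2 now show that, for any $\omega\ge\sqrt{B_{\{1\}}}+4$, $W\ge\sqrt{B_{\{1,2\}}}+4$ and $\eta\in(0,1]$,
$$\log\mathcal M(\delta)\le\log(2\sqrt{b_2}+1)+CW^2+\{(1+\eta)^2W^2+2\}\log\Big(1+\frac{7\omega}{\eta\delta W}\Big).\tag{S.9}$$
Take $\omega=5\sqrt{b_1}$, $W=6\sqrt{b_2}$ and $\eta=1$. Then $\omega/(\delta W)\le\sqrt A$. Since $A>1$, the right side of (S.9) is at most a constant times $b_2\log(1+A)$. ∎

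### S1.7 Proof of Theorem 3

Put $B=b_1+b_2$ and fix $\eta\in(0,1)$. Since $b_2\le B\le2b_2$ and $A\to\infty$, it suffices to show that $\log m_*(\delta)=(1+o(1))\frac B2\log A$.

**Upper bound.** For orthogonal true features, (S.9) holds with $\omega=\sqrt{b_1}+4$ and $W=\sqrt B+4$. We have $W^2=(1+o(1))B$, and eventually $\omega/(\delta W)\le2\sqrt A$. Hence
$$\log m_*(\delta)\le\{(1+\eta)^2+o(1)\}\frac B2\log A.$$

**Lower bound.** Let $d=\lfloor(1-\eta)B\rfloor$ and $\rho^2=b_1/(4B)$. Use (S.2) with $(\sqrt2\,\delta/\rho)$-separated points $z_j$ on the unit sphere of $\mathbb R^{d+1}$. By (F7), their number can be taken to be at least
$$\Big(\frac{\rho^2}{2\delta^2}\Big)^{d/2}\ge\Big(\frac A{16}\Big)^{d/2}.$$
The pairwise inner products of the resulting features lie in $[0,1-\delta^2]$. Place these features orthogonally to $s$ coordinate vectors, which serve as the true features. This gives a $\delta$-separated design in dimension $s+d+2$, which is eventually at most $n$.

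Because $b_1/\log(es)\to\infty$, we have $y_i^2=(1+o_P(1))b_i$ uniformly over $i\in S$. For single swaps,
$$\max_{j\notin S}\langle x_j,\varepsilon\rangle^2\le\big(O_P(1)+\rho\chi_{d+1}\big)^2\le(1/4+o_P(1))b_1.$$
All spurious features lie in one subspace of dimension $d+2$. Hence, simultaneously for all spurious sets $J$,
$$\|P_J\varepsilon\|^2\le\chi^2_{d+2}=(1-\eta+o_P(1))B.$$
Deleting two or more true features costs at least $(1+o_P(1))B$. Identity (S.5) therefore gives $\mathbb P(\mathcal E)\to1$, and so
$$\log m_*(\delta)\ge(1-\eta-o(1))\frac B2\log A.$$
Letting $\eta\downarrow0$ completes the proof. ∎

## S2 Technical lemmas

We use the following standard facts. The Gaussian inequalities can be found in Ledoux and Talagrand (1991) and Vershynin (2018).

**(F1) Concentration.** If $F$ is 1-Lipschitz, each of the events $F(g)\ge\mathbb EF(g)+t$ and $F(g)\le\mathbb EF(g)-t$ has probability at most $e^{-t^2/2}$.

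**(F2) Sudakov's inequality.** If $T$ is $\delta$-separated, then $\log|T|\le Cw(T)^2/\delta^2$.

**(F3) Anderson's (1955) inequality.** If $Q$ is convex and symmetric, then $\mathbb P(\mu+g\in Q)\le\mathbb P(g\in Q)$.

**(F4) Gaussian isoperimetry.** If $\mathbb P(g\in Q)=\Phi(x)$, then $\mathbb P\{\operatorname{dist}(g,Q)\le t\}\ge\Phi(x+t)$.

**(F5) Gordon's and Chevet's inequalities.** Let $G$ be a standard Gaussian matrix with $d$ rows. If $T$ lies in the centered ball of radius $\rho$, then $\mathbb E\sup_{t\in T}\|Gt\|\le\rho\sqrt d+w(T)$. If $T$ lies in the unit sphere, then $\mathbb E\inf_{t\in T}\|Gt\|\ge\sqrt{d-1}-w(T)$.

**(F6) Rotfel'd's inequality** (Bhatia, 1997, Theorem IV.2.14). If $f:[0,\infty)\to[0,\infty)$ is concave and $f(0)=0$, then $M\mapsto\sum_if(\sigma_i(M))$ is subadditive, where the $\sigma_i(M)$ are the singular values. We apply this to the soft rank
$$\operatorname{rk}_\tau(M)=\sum_i\min\{1,\sigma_i(M)/\tau\}\le\min\{\operatorname{rank}M,\ \|M\|_*/\tau\}.$$

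**(F7) Volume bounds.** A $t$-separated subset of a ball of radius $R$ in $\mathbb R^d$ has at most $(1+2R/t)^d$ points. A maximal one has at least $(R/t)^d$ points. Lifting the unit ball to a hemisphere shows that the unit sphere of $\mathbb R^{d+1}$ contains at least $t^{-d}$ points that are $t$-separated.

**Lemma S1.** *Let $d$ be a positive multiple of $8$ and let $\gamma=\frac1{27}(4m)^{-16/d}$. There are unit vectors $u_1,\dots,u_m\in\mathbb R^d$ such that, whenever $1\le|J|\le d/2$, the matrix $U_J=(u_j)_{j\in J}$ has fewer than $|J|/4$ singular values below $\gamma$.*

*Proof.* Draw the vectors independently and uniformly from the sphere. Fix $J$ with $|J|=k\le d/2$, and let $\Pi$ be the product of the $k$ singular values of $U_J$. Their squares sum to $k$. If $r\ge k/4$ of them are below $\gamma$, the arithmetic–geometric mean inequality applied to the others gives
$$\Pi\le\gamma^re^{r/2}\le(\gamma\sqrt e)^{k/4}.$$

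On the other hand, $\Pi$ is the product of the distances of each column from the span of its predecessors. Given the predecessors, that distance is at least the length of the projection of the column onto a fixed subspace of dimension $d/2$. The squared length has the $\mathrm{Beta}(d/4,d/4)$ law, whose moment of order $-d/8$ is
$$\frac{\Gamma(d/8)\Gamma(d/2)}{\Gamma(d/4)\Gamma(3d/8)}\le4^{d/8}.$$
Thus $\mathbb E\,\Pi^{-d/4}\le2^{kd/4}$. By Markov's inequality, $J$ violates the conclusion with probability at most
$$(16\sqrt e\,\gamma)^{kd/16}\le(4m)^{-k}.$$
The sum over all $J$ is at most $1/3$. ∎

The next lemma is a quantitative form of Sylvester's rank inequality, in the spirit of robust Kruskal-rank arguments (Bhaskara et al., 2014). It says that large coefficients can be cancelled only with the help of a proportional number of smaller ones.

**Lemma S2.** *Let $u_j$ and $\gamma$ be as in Lemma S1, and put $\Lambda=12\gamma^{-2}$. Let $a\in\mathbb R^m$ have at most $d/2$ nonzero entries. Put $M=\sum_ja_ju_ju_j^\top$ and $\psi(\tau)=\sum_j\min(1,|a_j|/\tau)$. Then for all $\tau>0$,*
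$$\psi(\Lambda\tau)\le\frac34\psi(\tau)+\frac{\|M\|_*}\tau,\qquad\psi(\Lambda^{11}\tau)\le\frac1{20}\Big\{\psi(\tau)+\frac{2\|M\|_*}\tau\Big\}.$$

*Proof.* Let $J=\{j:|a_j|\ge\tau\gamma^{-2}\}$ and $k=|J|$. Put $\Delta=\operatorname{diag}(a_j:j\in J)$ and $M_J=U_J\Delta U_J^\top$.

Form $U'$ from $U_J$ by raising every singular value below $\gamma$ to $\gamma$. Then $U'\Delta U'^\top$ has $k$ singular values that are at least $\tau$. Since $U'-U_J$ has rank at most $k/4$, the matrix $U'\Delta U'^\top-M_J$ has rank at most $k/2$. Two applications of (F6) give
$$\frac k2\le\operatorname{rk}_\tau(M_J)\le\operatorname{rk}_\tau(M)+\sum_{j\notin J}\min(1,|a_j|/\tau)\le\frac{\|M\|_*}\tau+\psi(\tau)-k.$$
Hence $k\le\frac23\{\psi(\tau)+\|M\|_*/\tau\}$.

For $j\notin J$ we have $|a_j|/(\Lambda\tau)\le\frac1{12}\min(1,|a_j|/\tau)$. Therefore $\psi(\Lambda\tau)\le k+\psi(\tau)/12$, which proves the first inequality.

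Applying it at $\tau,\Lambda\tau,\dots,\Lambda^{10}\tau$ gives
$$\psi(\Lambda^{11}\tau)\le\Big(\frac34\Big)^{11}\Big\{\psi(\tau)+\frac43\sum_{i\ge0}\Big(\frac4{3\Lambda}\Big)^i\frac{\|M\|_*}\tau\Big\}.$$
The second inequality follows because $\Lambda\ge12$ and $(3/4)^{11}<1/20$. ∎
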